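# Sharp Lower Bounds for Anderson Acceleration with Application to Finite and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Anderson acceleration with window size $m$, AA($m$), consists mostly of upper bounds. For linear iterations $x_{k+1}=Mx_k+b$, De Sterck, He, and Krzysik also bounded the AA(1) residual reduction from below, but their bound contains an uncontrolled angle between residuals. We derive lower bounds without this angle for every window size and every nonsingular contraction $M$. AA($m$) terminates if and only if the initial residual has grade at most $m$. Otherwise, $\|r_k\|\ge c^k\,\Gamma^{-k^2/(m+3)}\|r_0\|$, with $\Gamma$ given explicitly in terms of $M$. The factor $\Gamma^{-k^2/(m+3)}$ is sharp for every $m$: in dimension $m+1$, AA($m$) acts as a perturbed power method for $M^{-T}M$, and it can converge superlinearly from open sets of initial guesses, at a rate that we compute exactly. In contrast, for symmetric $M$ of any dimension, a nonterminating AA(1) iteration never converges superlinearly.

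## 1. Introduction

Anderson acceleration [2] with window size $m\ge1$ replaces the fixed-point iteration $x_{k+1}=q(x_k)$ in $\mathbb R^n$ by

$$
x_{k+1}=q(x_k)+\sum_{i=1}^{\min(k,m)}\beta_i^{(k)}\big(q(x_k)-q(x_{k-i})\big),\qquad k=0,1,\ldots. \tag{1.1}
$$

The coefficients minimize the 2-norm of $r_k+\sum_i\beta_i^{(k)}(r_k-r_{k-i})$, where $r_k=x_k-q(x_k)$. We take $q(x)=Mx+b$, write $A=I-M$, and ask how fast (1.1) can converge in exact arithmetic.

### 1.1. AA($m$) convergence

With an infinite window, AA is essentially equivalent to GMRES [13, 17]. For finite $m$, Toth and Kelley [15] proved $\|r_{k+1}\|\le\|M\|\,\|r_k\|$. Garner, Lerman, and Zhang [8] improved the resulting asymptotic factor for symmetric $M$. Lerman and Zhang [12] characterized the contractions for which AA($m$) always beats $\|M\|$, and bounded the asymptotic factor by the numerical radius. Global convergence for nonlinear contractions is treated in [14], and exact factors for a restarted variant are computed in [11]. The lower bounds for windowed AA in [8, 12] concern specially constructed slow iterations.

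The closest earlier result is the main theorem of De Sterck, He, and Krzysik [5, Section 3.2]. Let $y_k=\|r_k\|/\|r_{k-1}\|$, and let $\phi_k$ be the angle between $r_k$ and $r_{k-1}$. For AA(1) with $r_k\ne r_{k-1}$, they proved

$$
\sqrt{\mathcal B_k}\,\sigma_{\min}\le\frac{\|r_{k+1}\|}{\|r_k\|}\le\sqrt{\mathcal B_k}\,\sigma_{\max},
\qquad
\mathcal B_k=\frac{\sin^2\phi_k}{y_k^2-2y_k\cos\phi_k+1}, \tag{1.2}
$$

where $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values of $M$. They left open whether (1.2) has asymptotic consequences. Since $\mathcal B_k$ is not controlled, the lower bound allows termination at any step and arbitrarily fast convergence. Experiments in [4, 5] show that the speed depends strongly on the initial guess.

Lower bounds for all initial guesses are classical for restarted methods. Akaike [1] and Forsythe [7] obtained them for steepest descent and restarted conjugate gradients. Vecharynski and Langou [16] showed that the reduction factors of successive restarted GMRES cycles are nondecreasing for normal matrices. We borrow from these works the idea of using an earlier residual as a test vector for a later step. Their theorems do not apply to a sliding window.

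### 1.2. Lower bounds in the linear case

Except in Remark 3.4, we assume

$$
0<\sigma_{\min}\le\sigma_{\max}<1,\qquad r_0\neq0 .
$$

Our bounds involve the cosquare $S$ of $M$ (see [10]) and the operator cosine $\nu$ of $A$ (see [9]):

$$
S=M^{-T}M,\qquad \Theta=\|S\|,\qquad \nu=\min_{\|u\|=1}\frac{u^TAu}{\|Au\|},\qquad \Gamma=\frac{\Theta}{\nu}.
$$

Since $\det S=1$, we have $1\le\Theta\le\kappa:=\sigma_{\max}/\sigma_{\min}$. Equality $\Theta=1$ holds exactly when $S$ is orthogonal, that is, when $M$ is normal. Also, $\|Au-u\|\le\sigma_{\max}$ for unit $u$, so $\nu\ge(1-\sigma_{\max}^2)^{1/2}$.

Our main result, Theorem 3.3, bounds the reduction over any $m+3$ consecutive steps from below. It implies that every nonterminating AA($m$) iteration satisfies

$$
\liminf_{k\to\infty}\|r_k\|^{1/k^2}\ge\Gamma^{-1/(m+3)}. \tag{1.3}
$$

We prove that this is best possible for every $m$. In particular, AA($m$) can converge *superlinearly*, meaning $\|r_{k+1}\|/\|r_k\|\to0$ without termination, although $m<n$. We know of no earlier proof of either statement.

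Section 2 derives orthogonality relations and characterizes finite convergence. Section 3 proves the lower bounds, and Section 4 proves superlinear convergence and sharpness. Section 5 strengthens the bounds for AA(1), and Section 6 concludes.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $m$, $\sigma_{\min}$, and $\sigma_{\max}$. We write $X\asymp Y$ if also $Y\lesssim X$.

## 2. Orthogonality relations and finite convergence of AA($m$)

Let $z_{k+1}$ be the point of least norm in the affine hull of $\{r_j:\max(0,k-m)\le j\le k\}$, and put $z_0=M^{-1}r_0$. As in [5, 8, 12], we have $r_k=Mz_k$, and the normal equations read $z_i^Tr_j=\|z_i\|^2$ for $1\le i-j\le m+1$. Here and below, all residual indices are nonnegative.

As long as the residuals are nonzero, define

$$
u_k=\frac{z_k}{\|z_k\|},\qquad t_k=\frac{\|z_{k+1}\|}{\|z_k\|},\qquad a_k=u_k^TAu_k .
$$

Then $t_k\le\sigma_{\max}$, $a_k\asymp1$, and $\|r_k\|/\|r_j\|\asymp t_j\cdots t_{k-1}$. For $m=1$, the factor in (1.2) is $\sqrt{\mathcal B_k}=t_k/\|Mu_k\|$. The normal equations become

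$$
u_i^TMu_j=t_j\cdots t_{i-1},\qquad 1\le i-j\le m+1. \tag{2.1}
$$

We use the two difference vectors

$$
f_k=u_{k+1}-t_ku_k,\qquad g_k=u_k-t_ku_{k+1}.
$$

They have the same norm $e_k\in[1-t_k,1+t_k]$, so $e_k\asymp1$.

**Proposition 2.1.** *The following relations hold:*

$$
f_k^TMu_k=t_ka_k,\qquad f_k^TMu_j=0\quad(k-m\le j<k), \tag{2.2}
$$

$$
u_{k+1}^TMg_k=t_ka_{k+1},\qquad u_i^TMg_k=0\quad(k+2\le i\le k+m+1). \tag{2.3}
$$

*Moreover, $u^TMg=(Mu)^TSg$ for all vectors $u,g$, and $S^TMS=M$.*

*Proof.* Substitute the definitions, and use (2.1) and $u_k^TMu_k=1-a_k$. ∎

The *grade* of $r_0$ is the dimension of $\operatorname{span}\{r_0,Mr_0,\ldots\}$.

**Proposition 2.2.** *Let $d$ be the grade of $r_0$. If $d\le m$, then $r_{d+1}=0$. If $d>m$, then no residual vanishes, and any $m+1$ consecutive residuals are linearly independent.*

*Proof.* By induction, $r_k=p_k(M)r_0$ with $\deg p_k\le k$ and $p_k(1)=1$. The polynomial representing $z_{k+1}$ also has degree at most $k$ and value one at $1$. Hence $z_{k+1}\neq0$ for $k<d$.

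For $1\le k\le\min(m,d-1)$, the weight of $r_k$ in $z_{k+1}$ is nonzero. Otherwise $z_{k+1}$ would lie in the preceding affine hull, contradicting $t_k<1$. Thus $\deg p_k=k$ for $k\le\min(m+1,d)$.

If $d\le m$, the minimal polynomial of $r_0$, normalized to equal one at $1$, is an affine combination of $p_0,\ldots,p_d$. Hence $z_{d+1}=0$.

If $d>m$, then $r_0,\ldots,r_m$ are independent and $r_{m+1}\ne0$. Suppose that $r_k,\ldots,r_{k+m+1}$ are nonzero. By (2.3), the matrix $[u_{i+1}^TMg_j]_{i,j=k}^{k+m}$ is triangular with nonzero diagonal. So $r_{k+1},\ldots,r_{k+m+1}$ are independent. Their affine hull misses the origin, and therefore $r_{k+m+2}\ne0$. Induction completes the proof. ∎

It is shown in [5] that AA(1) terminates when the initial error is an eigenvector. Under our assumptions, Proposition 2.2 gives the converse. Restarted GMRES, by comparison, can terminate after several cycles [6].

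**Remark 2.3.** As in [5], AA($m$) may also be started from a *general initial guess* $\{x_0,\ldots,x_m\}$, using (1.1) only for $k\ge m$. Then (2.1) holds for $i\ge m+1$. The last induction above shows that the iteration never terminates if $r_m,\ldots,r_{2m+1}$ are nonzero. In that case, the arguments of Sections 3 and 4.1 apply after the first $m$ indices are dropped.

## 3. Lower bounds for AA($m$) residuals

From now on the iteration is nonterminating. Let $\operatorname{vol}$ denote the square root of the Gram determinant. For $k\ge m+1$, let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}\{r_{k-m},\ldots,r_k\}$, and set

$$
D_k=\operatorname{vol}(Mu_{k-m},\ldots,Mu_k),\qquad W_k=\operatorname{vol}(Mu_{k-m},\ldots,Mu_{k-1}),
$$

$$
\Psi_k=\frac{W_k}{a_{k-m}\cdots a_{k-1}}\prod_{j=k-m-1}^{k-1}\frac{e_j}{t_j},\qquad \gamma_k=\frac{\|f_k\|}{\|\Pi_kf_k\|}.
$$

We show that $\Psi_k$ grows at most geometrically, and that fast convergence forces it to be large.

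**Proposition 3.1.** *For $k\ge m+1$,*

$$
\frac{\Psi_{k+1}}{\Psi_k}=\gamma_k\,\frac{\|\Pi_kSg_{k-m-1}\|}{\|g_{k-m-1}\|},\qquad 1\le\gamma_k\le\frac1\nu. \tag{3.1}
$$

*In particular, $\Psi_{k+1}\le\Gamma\,\Psi_k$.*

*Proof.* We compute $D_k$ as base times height in two ways. By (2.2), $\Pi_kf_k$ is normal to the face that omits $Mu_k$. By (2.3), $\Pi_kSg_{k-m-1}$ is normal to the face that omits $Mu_{k-m}$. The same relations give the two heights, so

$$
D_k=W_k\,\frac{t_ka_k}{\|\Pi_kf_k\|}=W_{k+1}\,\frac{t_{k-m-1}a_{k-m}}{\|\Pi_kSg_{k-m-1}\|}. \tag{3.2}
$$

Inserting the resulting value of $W_{k+1}/W_k$ into $\Psi_{k+1}/\Psi_k$ proves the identity in (3.1).

Since $u_{k+1}$ lies in the range of $\Pi_k$,

$$
\gamma_k^2=1+\frac{t_k^2\,\|(I-\Pi_k)u_k\|^2}{\|\Pi_kf_k\|^2}. \tag{3.3}
$$

Put $\eta=\|Mu_k\|^2$ and $\mu=u_k^TMu_k=1-a_k$. The range of $\Pi_k$ contains $Mu_k$. Hence $\|(I-\Pi_k)u_k\|^2\le1-\mu^2/\eta$, and (2.2) gives $\|\Pi_kf_k\|^2\ge t_k^2a_k^2/\eta$. It follows that

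$$
\gamma_k^2\le1+\frac{\eta-\mu^2}{a_k^2}=\frac{\|Au_k\|^2}{a_k^2}\le\frac1{\nu^2}.\qquad ∎
$$

**Proposition 3.2.** *For $k\ge m+1$, we have $\;t_{k-m-1}\cdots t_{k+1}\gtrsim(\Psi_k\Psi_{k+1})^{-1}$.*

*Proof.* Consider the matrix $[u_{i+1}^TMu_j]_{i,j=k-m}^{k}$. For $i=k,k-1,\ldots,k-m+1$, subtract $t_i$ times row $i-1$ from row $i$. This replaces $u_{i+1}$ by $f_i$. By (2.2) the result is triangular, with determinant

$$
t_{k-m}\cdots t_k\;a_{k-m+1}\cdots a_k .
$$

The inequality $|\det X^TY|\le\operatorname{vol}(X)\operatorname{vol}(Y)$ therefore gives $D_kD_{k+1}\gtrsim t_{k-m}\cdots t_k$.

On the other hand, $\|\Pi_kf_k\|=e_k/\gamma_k\asymp1$. So (3.2) gives $D_k\asymp\Psi_k\,t_{k-m-1}\cdots t_k$, and thus

$$
D_kD_{k+1}\asymp\Psi_k\Psi_{k+1}\,(t_{k-m-1}\cdots t_{k+1})\,(t_{k-m}\cdots t_k).
$$

Comparing the two estimates proves the claim. ∎

**Theorem 3.3.** *Let $M$ be nonsingular with $\|M\|<1$, and let $r_0$ have grade greater than $m$. There is $c>0$, depending only on $m$, $\sigma_{\min}$, and $\sigma_{\max}$, such that the AA($m$) residuals satisfy*

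$$
\frac{\|r_{k+m+3}\|}{\|r_k\|}\ \ge\ c\,\Gamma^{-2(k-j)}\left(\frac{\|r_{j+m+1}\|}{\|r_j\|}\right)^2,\qquad 0\le j\le k. \tag{3.4}
$$

*Consequently, for some $c_0>0$ that also depends on $\|r_{m+1}\|/\|r_0\|$,*

$$
\|r_k\|\ge c_0^k\,\Gamma^{-k^2/(m+3)}\,\|r_0\|,\qquad k\ge0, \tag{3.5}
$$

*and (1.3) holds. If $n=m+1$, then $\Gamma$ may be replaced by $\Theta$ throughout. In any dimension, $\Gamma$ may be replaced by $\Theta$ in (1.3) if the iteration converges superlinearly.*

*Proof.* The definition of $\Psi$ gives $\Psi_{j+m+1}\lesssim(t_j\cdots t_{j+m})^{-1}$. By Propositions 3.1 and 3.2,

$$
t_k\cdots t_{k+m+2}\gtrsim(\Psi_{k+m+1}\Psi_{k+m+2})^{-1}\gtrsim\Gamma^{-2(k-j)}(t_j\cdots t_{j+m})^2 .
$$

This is (3.4).

Put $h=m+3$, $s=\lceil k/h\rceil$, and $c_1=\min\{1,c\|r_{m+1}\|^2/\|r_0\|^2\}$. The residual norms decrease, so $s$ applications of (3.4) with $j=0$ give

$$
\|r_k\|\ge\|r_{sh}\|\ge c_1^s\,\Gamma^{-hs(s-1)}\|r_0\|.
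$$

Since $s\le k$ and $hs(s-1)\le k^2/h+k$, we obtain (3.5) with $c_0=c_1/\Gamma$.

If $n=m+1$, then $\Pi_k=I$ and $\gamma_k=1$, so $\Psi_{k+1}\le\Theta\Psi_k$. If $t_k\to0$, then $\gamma_k\to1$ by (3.3), so $\Psi_k\le\Theta^k\exp(o(k))$. The same computation proves the last two assertions. ∎

In particular, superlinear convergence is impossible for normal $M$ when $n=m+1$.

**Remark 3.4.** Suppose that $\|M\|<1$ but $M$ is singular. The memory effect of [5, Section 2] states that $r_k\in\operatorname{range}(M^{s+1})$ for $k>s(m+1)$. The residuals therefore eventually lie in $\operatorname{range}(M^n)$, on which $M$ is nonsingular. By Remark 2.3, the iteration either terminates or satisfies (1.3), with $\Gamma$ computed for this restriction. Thus, for every linear contraction, a nonterminating AA($m$) iteration has $r$-order of convergence exactly one.

## 4. Superlinear convergence of AA($m$)

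In this section $n=m+1$ and $h=m+3$, and we assume that the spectral radius $\theta=\rho(S)$ exceeds one. Write $\mathbb R^n=\mathcal E\oplus\mathcal F$, where $\mathcal E$ is the invariant subspace of $S$ for the eigenvalues of modulus $\theta$, and $\mathcal F$ is that for the remaining eigenvalues. Note that $S$ does not change when $M$ is scaled.

### 4.1. AA($m$) as a power method for the cosquare

**Proposition 4.1.** *There are nonzero scalars $\chi_k$ such that*

$$
f_{k+h-1}=\chi_k\,Sg_k,\qquad t_{k+h}\,a_{k+h}=\chi_k\chi_{k+1}\,t_k\,a_{k+1}. \tag{4.1}
$$

*In particular, with a constant depending only on $S$,*

$$
u_{k+h}=\pm\frac{Su_k}{\|Su_k\|}+O(t_k+t_{k+h-1}). \tag{4.2}
$$

*Proof.* By Proposition 2.1, both $f_{k+m+2}$ and $Sg_k$ are orthogonal to the $n-1$ independent vectors $Mu_{k+2},\ldots,Mu_{k+m+1}$. This gives the first identity, and normalizing both sides gives (4.2).

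The same proposition gives $f_{i+1}^TMf_i=t_{i+1}a_{i+1}$ and $g_{k+1}^TMg_k=t_ka_{k+1}$. Take $i=k+h-1$ and use $S^TMS=M$ to obtain the second identity. ∎

Define

$$
T_k=\max_{k\le j<k+h}t_j,\qquad \Delta_k=\max_{k\le j<k+h}\operatorname{dist}(u_j,\mathcal E).
$$

**Proposition 4.2.** *There is $\delta>0$, depending only on $S$, such that if $T_k+\Delta_k<\delta$ for one $k$, then*

$$
\lim_{k\to\infty}\left(\frac{\|r_{k+1}\|}{\|r_k\|}\right)^{1/k}=\theta^{-2/(m+3)},\qquad \lim_{k\to\infty}\|r_k\|^{1/k^2}=\theta^{-1/(m+3)}. \tag{4.3}
$$

*Proof.* For $x\in\mathcal E$, we have $x^TMx=(S^{-N}x)^TM(S^{-N}x)\to0$ as $N\to\infty$, so $x^TMx=0$. Since $\|M\|<1$, it follows that $a_j=1+O(\operatorname{dist}(u_j,\mathcal E))$ with an absolute constant.

Let $\epsilon_k=T_k+\Delta_k$ be small. By (4.2), $\operatorname{dist}(u_{k+h},\mathcal E)=O(\epsilon_k)$. We have $|\chi_j|=e_{j+h-1}/\|Sg_j\|$, which is bounded for $j=k,k+1$. So (4.1) first gives $t_{k+h}=O(t_k)$. Hence $e_{k+h}=1+O(T_k)$, and (4.1) then gives

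$$
t_{k+h}=\frac{(1+O(\epsilon_k))\,t_k}{\|Su_k\|\,\|Su_{k+1}\|}.
$$

In particular, $T_{k+1}=O(T_k)$ and $\epsilon_{k+1}=O(\epsilon_k)$.

These estimates can be iterated any fixed number of times. For fixed $N$, sufficiently small $\epsilon_k$, and $k\le j<k+h$, we get

$$
u_{j+Nh}=\pm\frac{S^Nu_j}{\|S^Nu_j\|}+O(T_k),\qquad
t_{j+Nh}=\frac{(1+O(\epsilon_k))\,t_j}{\|S^Nu_j\|\,\|S^Nu_{j+1}\|}, \tag{4.4}
$$

with constants depending only on $S$ and $N$.

Uniformly over unit $x\in\mathcal E$, we have $\|S^Nx\|=\theta^{N+o(N)}$. Let $Q$ be the projector onto $\mathcal F$ along $\mathcal E$. Choose $N$ so that $\|S^Nx\|\ge\max\{2,4\|S^NQ\|\}$ for all such $x$. Since $\operatorname{dist}(S^Nu,\mathcal E)\le\|S^NQ\|\operatorname{dist}(u,\mathcal E)$, (4.4) implies, for small $\epsilon_k$ and some $C\ge1$,

$$
T_{k+Nh}\le\tfrac12T_k,\qquad \Delta_{k+Nh}\le\tfrac12\Delta_k+CT_k .
$$

Thus $\Delta_k+4CT_k$ shrinks by a factor $3/4$ every $Nh$ steps. If $\delta$ is small enough, it follows that $\epsilon_k\to0$.

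Now (4.4) applies for every $N$ once $k$ is large. It shows that the upper and lower limits of $k^{-1}\log t_k$ both equal $(-2N\log\theta+o(N))/(Nh)$. Letting $N\to\infty$ gives the first limit in (4.3). Summing logarithms gives the second. ∎

### 4.2. Initial guesses and sharpness of the lower bound

**Theorem 4.3.** *Let $M\in\mathbb R^{(m+1)\times(m+1)}$ be nonsingular, with $\|M\|<1$ and $\theta=\rho(M^{-T}M)>1$.*

*(a) For a nonempty open set of general initial guesses, AA($m$) does not terminate and satisfies (4.3).*

*(b) Suppose that the eigenvalues of $M$ are real and distinct. For almost every $r\in\mathbb R^{m+1}$, there are a neighborhood $U$ of $r$ and $\varepsilon_0>0$ with the following property. For $r_0\in U$ and $0<\varepsilon<\varepsilon_0$, the usual iteration (1.1) with iteration matrix $\varepsilon M$ does not terminate and satisfies (4.3).*

*Proof.* Part (a) is proved in Appendix A. For (b), note that almost every $r_0$ has grade $n$, which excludes termination. Let $w_1,\ldots,w_n$ be the orthonormal Arnoldi vectors, so that $w_1,\ldots,w_j$ span $\mathcal K_j=\operatorname{span}\{r_0,\ldots,M^{j-1}r_0\}$. They do not depend on $\varepsilon$.

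For $1\le k\le m$, the vector $f_k$ lies in $\mathcal K_{k+1}$ and is orthogonal to $\mathcal K_k$ by (2.2). So $f_k$ is parallel to $w_{k+1}$. Likewise, $f_{m+1}$ is orthogonal to $M\mathcal K_m$, so it is parallel to $M^{-T}w_n$. All $t_k$ are at most $\varepsilon$. Up to signs and errors $O(\varepsilon)$, the vectors $u_0,\ldots,u_{h-1}$ are therefore the normalizations of

$$
M^{-1}r_0,\quad w_1,\ \ldots,\ w_n,\quad M^{-T}w_n. \tag{4.5}
$$

Suppose that none of these lies in $\mathcal F$. Choose $N$ so that their normalized images under $S^N$ are within distance less than $\delta/2$ of $\mathcal E$. This remains true for nearby $r_0$. By (4.2), $T_{Nh}+\Delta_{Nh}\le\delta/2+O(\varepsilon)$, so Proposition 4.2 applies for small $\varepsilon$.

It remains to show that the vectors (4.5) avoid $\mathcal F$ for almost every $r_0$. After normalizations are cleared, each membership condition is a system of polynomial equations in $r_0$. So it suffices to show that, for each $j$, no $y\ne0$ is orthogonal to $w_j$ for all $r_0$ of grade $n$.

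Suppose $y$ has this orthogonality property. Then its orthogonal projections onto $\mathcal K_{j-1}$ and $\mathcal K_j$ always agree. Let $(\lambda_i,\zeta_i)$ be the eigenpairs of $M$ in any order, and take $r_0=\sum_i s^i\zeta_i$ with $s\to0$. The vector $s^{-i}\prod_{l<i}(M-\lambda_lI)r_0$ tends to a nonzero multiple of $\zeta_i$. Hence $\mathcal K_i\to\operatorname{span}\{\zeta_1,\ldots,\zeta_i\}$.

For an index set $J$, let $y_J$ be the orthogonal projection of $y$ onto $\operatorname{span}\{\zeta_i:i\in J\}$. We have shown that $y_J=y_{J'}$ whenever $J\subset J'$, $|J|=j-1$, and $|J'|=j$. Any two sets of size $j-1$ are connected by single exchanges, so all these projections coincide. Their common value lies in every span of $j-1$ eigenvectors, and hence is zero. So $y$ is orthogonal to every $\zeta_i$, and $y=0$. ∎

In part (b), the proportion of initial residual directions that give superlinear convergence thus tends to one as $\varepsilon\to0$.

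**Corollary 4.4.** *Fix $m\ge1$ and $K>1$. Consider $\liminf_k\|r_k\|^{1/k^2}$ for nonterminating iterations (1.1) with nonsingular contractions of any dimension.*

*(a) Its infimum over all such iterations with $\Gamma\le K$ is $K^{-1/(m+3)}$.*

*(b) Its minimum over the superlinearly convergent ones with $\kappa\le K$ is also $K^{-1/(m+3)}$, and it is attained on an open set of initial guesses.*

*Proof.* Theorem 3.3 gives the lower bounds. For the converse, take $1<d_1<\cdots<d_{m-1}<\sqrt\theta$ and

$$
M=\varepsilon\left(\begin{bmatrix}0&1\\ \theta&0\end{bmatrix}\oplus\operatorname{diag}(d_1,\ldots,d_{m-1})\right).
$$

The eigenvalues are real and distinct, and $S=\operatorname{diag}(\theta,\theta^{-1},1,\ldots,1)$. So $\rho(S)=\Theta=\kappa=\theta$, and Theorem 4.3(b) applies for small $\varepsilon$. Taking $\theta=K$ proves (b). Since $\nu\to1$ as $\varepsilon\to0$, letting $\theta\uparrow K$ proves (a). ∎

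For $m=1$, this example is the Jacobi iteration for a nonsymmetric $2\times2$ system.

## 5. Specific results for AA(1)

For $m=1$, the factor $\nu$ can be removed in every dimension, and symmetry gives a bound that is uniform in $k$.

**Theorem 5.1.** *Let $M$ be nonsingular with $\|M\|<1$, and let $r_0\neq0$ not be an eigenvector of $M$. The AA(1) residuals satisfy the following bounds for some $c>0$ and all $k\ge0$.*

*(a) If $M$ is not normal, then $\|r_{k+2}\|\ge c\,\Theta^{-k}\|r_k\|$.*

*(b) If $M$ is normal, then $\|r_{k+2}\|\ge c\,(k+1)^{-1/2}\|r_k\|$.*

*(c) If $M$ is symmetric, then*

$$
\frac{\|r_{k+2}\|}{\|r_k\|}\ge c\,\frac{\|r_{j+2}\|}{\|r_j\|},\qquad 0\le j\le k .
$$

*In (a) and (b), $c$ depends on $M$ and $r_0$. In (c), it depends only on $\sigma_{\min}$ and $\sigma_{\max}$.*

Thus $\liminf_k\|r_k\|^{1/k^2}\ge\Theta^{-1/4}\ge\kappa^{-1/4}$ always, with equality for the example in Corollary 4.4. In case (c), $\|r_{k+1}\|/\|r_k\|\ge c\|r_2\|/\|r_0\|$, so the factor $\mathcal B_k$ in (1.2) stays bounded away from zero.

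### 5.1. General and normal iteration matrices

Let $\pi_k=t_kt_{k+1}\asymp\|r_{k+2}\|/\|r_k\|$. Since $W_k\asymp1$, the definition of $\Psi_k$ and (3.2) give

$$
\Psi_k\asymp1/\pi_{k-2},\qquad \sin\angle(u_{k-1},u_k)\asymp t_k,\qquad k\ge2. \tag{5.1}
$$

Let $P_k$ be the orthogonal projector onto the plane $\mathcal V_k=\operatorname{span}\{u_{k-1},u_k\}$. Then $\Pi_k$ projects onto $M\mathcal V_k$, and $M^{-1}u_{k+1}\in\mathcal V_k$. Define

$$
\iota_k=\|(I-P_k)M^{-1}P_k\|,\qquad \psi_k=\|P_{k+1}-P_k\|,\qquad \omega_k=\iota_k+\psi_k,\qquad G_k=\pi_k\omega_k .
$$

Here $\iota_k$ measures how far $\mathcal V_k$ is from being invariant, $\psi_k$ measures how far it turns in one step, and $\omega_k\lesssim1$. The planes $\mathcal V_k$ and $\mathcal V_{k+1}$ share the line $\mathbb Ru_k$, so

$$
\operatorname{dist}(x,\mathcal V_{k+1})=\psi_k\operatorname{dist}(x,\mathbb Ru_k),\qquad x\in\mathcal V_k. \tag{5.2}
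$$

The same holds with the two planes interchanged.

By (5.1), $u_k$ differs from a multiple of $u_{k+1}$ by a vector in $\mathcal V_{k+1}$ of norm $\lesssim t_{k+1}$. Applying $(I-P_k)M^{-1}$ gives

$$
\operatorname{dist}(M^{-1}u_k,\mathcal V_k)\lesssim t_{k+1}\omega_k. \tag{5.3}
$$

Hence $\|(I-\Pi_k)u_k\|\lesssim t_{k+1}\omega_k$, and (3.3) yields

$$
\log\gamma_k\le C_1G_k^2, \tag{5.4}
$$

where $C_1$ depends only on $\sigma_{\min}$ and $\sigma_{\max}$.

*Proof of Theorem 5.1(a) and (b).* By (3.1), (5.1), and (5.4),

$$
\log\Psi_{k+1}\le\log\Psi_k+\log\Theta+C\Psi_{k+2}^{-2}.
$$

Fix $K\ge2$. Put $B_k=\Theta^k$ in case (a) and $B_k=\sqrt K$ in case (b). In both cases, $\sum_{k=2}^KB_k^{-2}$ is bounded independently of $K$.

Let $j$ be the last index in $[2,K]$ with $\Psi_j\le B_j$, or let $j=2$ if there is none. Sum the inequality over $j\le k<K$. Each error term except the last is at most $CB_{k+2}^{-2}$, and the last is bounded because $\Psi_{K+1}\gtrsim1$. So $\Psi_K\le C'\Theta^{K-j}\Psi_j\le C''B_K$, with constants independent of $K$. Now use (5.1). ∎

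### 5.2. Symmetric iteration matrices

Now $S=I$. Put $L_k=\|(I-\Pi_k)g_{k-2}\|/\|g_{k-2}\|$. Then (3.1) and (5.1) give

$$
\frac{t_{k-2}}{t_k}\asymp\frac{\Psi_{k+1}}{\Psi_k}=\gamma_k\sqrt{1-L_k^2}. \tag{5.5}
$$

The next result shows that, during fast convergence, the factors $\sqrt{1-L_k^2}$ compensate for the factors $\gamma_k$.

**Proposition 5.2.** *Let $M$ be symmetric. There is $\delta_0\in(0,1)$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, such that for $k\ge3$, $0<\delta\le\delta_0$, and $\pi_k\le\delta^2$,*

$$
G_k\lesssim\delta\sum_{j=k}^{k+3}(L_j+G_j). \tag{5.6}
$$

*Proof.* Since $G_k\lesssim\delta^2$, we may assume that $L_k,\ldots,L_{k+3}\le1/2$. Choose $l\in\{k,k+1\}$ with $t_l=\max(t_k,t_{k+1})$, and put $\tau=\min(t_k,t_{k+1})\le\delta$. By (5.5),

$$
t_{l-1}\asymp t_{l+1}\asymp\tau,\qquad t_{l+2}\asymp t_l,\qquad \pi_l\asymp\pi_{l+1}\asymp\pi_k=\tau t_l .
$$

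*Step 1: preliminary bounds on $\psi_{l-1}$ and $\psi_l$.* Since $u_{j+1}^TMu_j=t_j$,

$$
\operatorname{dist}(M^{-1}u_{j+1},\mathbb Ru_j)\ge\operatorname{dist}(u_{j+1},\mathbb RMu_j)\ge1-t_j/\sigma_{\min}.
$$

Apply (5.2) to $M^{-1}u_{j+1}\in\mathcal V_j$ and use (5.3). This gives $\psi_j\lesssim t_{j+2}\omega_{j+1}+t_j\psi_j$. For small $\delta_0$, the cases $j=l-1$ and $j=l$ yield

$$
\psi_{l-1}\lesssim\tau\omega_l,\qquad \psi_l\lesssim t_l(\omega_l+\omega_{l+1}). \tag{5.7}
$$

Also $|\iota_l-\iota_{l-1}|\lesssim\psi_{l-1}$, so $\omega_k\lesssim\omega_l$.

*Step 2: a bound on $\iota_l$.* The vectors $\hat g=\Pi_lg_{l-2}$ and $u_{l+1}$ lie in $M\mathcal V_l$, and $\|\hat g\|\asymp1$. By (2.3) and symmetry, $\hat g^TMu_l=0$, while $u_{l+1}^TMu_l=t_l$. So every unit vector in $M\mathcal V_l$ is a combination of these two vectors with coefficients of size $\lesssim1/t_l$. By (5.1) and (5.2),

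$$
\operatorname{dist}(\hat g,\mathcal V_l)\lesssim L_l+\tau\psi_{l-1},\qquad \operatorname{dist}(u_{l+1},\mathcal V_l)\lesssim\tau\psi_l .
$$

Next, $(I-P_l)M^{-1}\Pi_l=0$ implies $\iota_l\lesssim\|(I-\Pi_l)P_l\|$. This norm equals $\|(I-P_l)\Pi_l\|$ because the two projectors have equal rank. Using (5.7) and $\tau\le t_l$, we obtain

$$
\iota_l\lesssim\frac{L_l+\tau\psi_{l-1}+\tau\psi_l}{t_l}\lesssim\frac{L_l}{t_l}+\tau(\omega_l+\omega_{l+1}).
$$

*Step 3: a bound on $\psi_l$.* Let $x=M^{-1}g_{l-1}$. Then $\operatorname{dist}(x,\mathcal V_l)\lesssim\iota_l$ and $\operatorname{dist}(x,\mathcal V_{l+1})\lesssim L_{l+1}$. By (2.3) and symmetry, for small $\delta_0$,

$$
\operatorname{dist}(x,\mathbb Ru_l)\ge\operatorname{dist}(g_{l-1},\mathbb RMu_l)\ge e_{l-1}-t_{l-1}a_l/\sigma_{\min}\gtrsim1 .
$$

Applying (5.2) to $P_lx$ gives $\psi_l\lesssim\iota_l+L_{l+1}$.

Together, the three steps show that

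$$
\omega_k\lesssim\omega_l\lesssim\frac{L_l+L_{l+1}}{t_l}+\tau(\omega_l+\omega_{l+1}).
$$

Multiplying by $\pi_k=\tau t_l$ proves (5.6). ∎

*Proof of Theorem 5.1(c).* Consider an interval $[k_1,k_2]$ with $k_1\ge3$ on which $\pi_k\le\delta^2$. Square (5.6) and sum over the interval. The terms with indices beyond $k_2$ are bounded, so

$$
\sum G_k^2\lesssim\delta^2\Big(1+\sum L_k^2+\sum G_k^2\Big).
$$

Fix $\delta$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, so small that this implies $C_1\sum G_k^2\le1+\frac12\sum L_k^2$. By (5.4) and (5.5), $\log(\Psi_{k+1}/\Psi_k)\le C_1G_k^2-\frac12L_k^2$. Hence

$$
\Psi_{k_2+1}\le\exp(1)\,\Psi_{k_1}. \tag{5.8}
$$

We must show that $\pi_K\gtrsim\pi_j$ for $j\le K$. By (5.5), $\pi_{i+1}\gtrsim\pi_i$ for all $i$. The claim is therefore immediate if $K<j+3$, and also if $\pi_K>\delta^2$.

Otherwise, let $[k_0,K]$ be the longest subinterval of $[j+3,K]$ ending at $K$ on which $\pi_k\le\delta^2$. Apply (5.8) to the possibly empty interval $[k_0+1,K]$. By (5.1), $\pi_K\gtrsim\pi_{K-1}\gtrsim\pi_{k_0-1}$. Either $\pi_{k_0-1}>\delta^2$ or $k_0-1=j+2$, and in both cases $\pi_{k_0-1}\gtrsim\pi_j$. ∎

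## 6. Conclusion

For linear contractions, we have replaced the angle-dependent lower bound (1.2) by bounds that control the whole AA($m$) iteration, for every window size. These bounds characterize finite convergence and exclude any $r$-order above one. They identify $\Gamma^{-k^2/(m+3)}$ as the sharp limit on the residual decay, to leading order in the exponent. Superlinear convergence occurs on open sets for suitable nonnormal matrices, but never for AA(1) with a symmetric matrix.

Three questions remain open. For $m\ge2$ and $n>m+1$, we do not know whether $\Gamma$ can always be replaced by $\Theta$. We do not know whether Theorem 5.1(c) extends to all normal matrices. Finally, for the usual single initial guess, Theorem 4.3 proves superlinear convergence only for sufficiently small multiples of $M$, and it does not determine how small they must be.

## Appendix A. Superlinear convergence with general initial guess

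We prove Theorem 4.3(a), so $n=m+1$.

**Proposition A.1.** *There are unit vectors $v_0,v_1,\ldots$, none in $\mathcal F$, such that any $m+1$ consecutive ones form a basis and $v_k^TMv_j=0$ whenever $k>m$ and $2\le k-j\le m+1$.*

*Proof.* Given $v_0,\ldots,v_m$, define $v_k$ for $k>m$ as the generalized cross product of $Mv_{k-m-1},\ldots,Mv_{k-2}$. For fixed $k$, the requirement that $v_k\notin\mathcal F$ and that $v_k,\ldots,v_{k+m}$ form a basis fails on an algebraic set of initial data. If each of these sets is proper, then almost all initial data work for every $k$, and we normalize at the end.

To prove properness, we construct a two-sided sequence $(\xi_i)$ with $\xi_0\notin\mathcal F$, in which any $m+1$ consecutive vectors form a basis and

$$
\xi_i^TM\xi_{i-1}=1,\qquad \xi_i^TM\xi_j=0\quad(2\le i-j\le m+1). \tag{A.1}
$$

The initial data $\xi_{-k},\ldots,\xi_{m-k}$ then meet the requirement for index $k$.

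Choose $\xi_0\notin\mathcal F$. Suppose that independent vectors $\xi_0,\ldots,\xi_{i-1}$ have been chosen, with $i\le m$. The $i$ equations (A.1) relating $\xi_i$ to them define an affine space of dimension $n-i\ge1$ that misses the origin.

Within $\operatorname{span}\{\xi_0,\ldots,\xi_{i-1}\}$, the $i-1$ homogeneous equations define a line through the origin, because $[\xi_{l+1}^TM\xi_j]_{l,j=0}^{i-2}$ is unit triangular. This line meets the affine space in at most one point. So $\xi_i$ can be chosen outside the span.

Once $\xi_0,\ldots,\xi_m$ form a basis, (A.1) extends the sequence uniquely in both directions. Each new window is a basis because $[\xi_{i+1}^TM\xi_j]_{i,j=k}^{k+m}$ is unit triangular. ∎

*Proof of Theorem 4.3(a).* For an integer $N$, choose the general initial guess with residuals $r_j=Mz_j$, where

$$
z_j=\theta^{-2Nj}\,\frac{S^Nv_j}{\|S^Nv_j\|},\qquad j=0,\ldots,m .
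$$

Let $v_{k,N}$ be the normalization of $S^{-N}u_k$. We claim that, for each fixed $k\ge1$ and $N\to\infty$, the vector $z_k$ is eventually nonzero, $v_{k,N}$ tends to $v_k$ up to sign, and $t_{k-1}=\theta^{-2N+o(N)}$.

This holds by construction for $k\le m$. Let $k>m$ and assume it for smaller indices. The preceding $m+1$ residuals are independent for large $N$, so $z_k\ne0$. By (2.1) and $S^TMS=M$,

$$
v_{k,N}^TMv_{j,N}=\|S^Nv_{k,N}\|\,\|S^Nv_{j,N}\|\;t_j\cdots t_{k-1},\qquad k-m-1\le j<k. \tag{A.2}
$$

Since $v_j\notin\mathcal F$, we have $\|S^Nv_{j,N}\|=\theta^{N+o(N)}$ for $j<k$. The quantity (A.2) is at most one for $j=k-1$. Comparing right-hand sides shows that it tends to zero for $j\le k-2$. Hence $v_{k,N}$ tends to $v_k$ up to sign.

Moreover, $v_k^TMv_{k-1}\ne0$, because $v_{k-m-1},\ldots,v_{k-1}$ form a basis. So (A.2) with $j=k-1$ gives $t_{k-1}=\theta^{-2N+o(N)}$, which proves the claim.

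It follows that $T_m+\Delta_m\to0$ as $N\to\infty$. Fix $N$ so large that $T_m+\Delta_m<\delta$ and all windows up to index $2m+3$ are independent. By continuity, both properties persist for nearby initial guesses. Remark 2.3 and Proposition 4.2 complete the proof. ∎
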